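# Fractional packing with many rows takes $\epsilon^{-1}K\log_K m$ iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Bienstock and Iyengar showed that a packing problem over a convex set, with $m$ rows, $n$ variables and at most $K$ nonzeros per row, can be solved to relative error $\epsilon$ with $O(\epsilon^{-1}\sqrt{Kn\log m})$ separable convex quadratic programs. We determine the best possible count, in the worst case over $n$, when the set is accessible only through such programs and $m$ is large. For $K\ge2$, $\epsilon<1/2$ and $m\ge(c_0K/\epsilon)^8$, with $c_0$ an absolute constant, it is $\Theta(\epsilon^{-1}K\log_K m)$. If $K\to\infty$, $\epsilon\to0$ and $K/\epsilon=m^{o(1)}$, it is $(1+o(1))\,\epsilon^{-1}K\log_K m$.

The upper bound is deterministic, holds for all $m$ and $n$, and saves a factor $\log K$ over the rate given by area convexity. The lower bound holds for randomized algorithms on products of $K$ polytopes, whatever subproblems are solved on the individual polytopes. It is a bound on rounds of communication, and allows messages of $2^{m^{1/4}}$ bits, or $2^{m^{o(1)}}$ bits for the leading constant.

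## 1 Introduction

Consider the packing problem

$$\lambda^*=\min\Big\{\lambda(x)=\max_{1\le i\le m}a_i^Tx\;:\;x\in Q\Big\}.\tag{1}$$

Here $Q\subseteq\mathbb R^n_+$ is nonempty, closed and convex, and the $a_i^T$ are the rows of a 0-1 matrix $A$ with at most $K$ ones per row and no zero column. A point $x\in Q$ is *$\epsilon$-optimal* if $\lambda(x)\le(1+\epsilon)\lambda^*$. By a *separable program* we mean the minimization of a separable convex quadratic function over a set

$$Q(\Lambda)=\{x\in Q: x_j\le\Lambda\text{ for all }j\},\qquad 0<\Lambda\le\infty .$$

Building on Nesterov's smoothing method [N05], Bienstock and Iyengar [BI04] find an $\epsilon$-optimal point with $O(\epsilon^{-1}\sqrt{Kn\log m})$ separable programs. They suggest that the constants and the dependence on $m$, $n$ and $K$ might be improved. We show exactly how far they can be improved when $m$ is large. Throughout, we count subproblems and assume exact arithmetic.

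**Theorem 1.1** *Let $\theta$ be the positive root of $\theta^2e^\theta=(K+2)/2$. For every $\epsilon\in(0,1)$, a deterministic algorithm finds an $\epsilon$-optimal point by solving at most*

$$(1+14\sqrt\epsilon)\,\frac{(K+2)\ln(2m)}{\epsilon\,\theta}$$

*separable programs. Here $\theta\ge\frac13\ln(K+2)$, and $\theta/\ln K\to1$ as $K\to\infty$.*

The substitution $y_{ij}=a_{ij}x_j$ of [BI04] preserves $m$ and $K$, so the same count holds for nonnegative matrices, with rescaled bounds on the variables.

Our main result is a matching lower bound. Call an instance *block-angular* if

$$Q=Q_0\times\dots\times Q_{K-1},\qquad \lambda(x)=\|x_0+\dots+x_{K-1}\|_\infty ,$$

where each $Q_k\subseteq\mathbb R^m$ is the convex hull of a set of 0-1 vectors. The blocks are coupled as the commodities are in the maximum concurrent flow problem, and a separable program splits into one problem per block.

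We allow the blocks to do much more than solve quadratic programs. In a *protocol*, player $k$ knows $Q_k$ and has unlimited computing power. In each round all players simultaneously broadcast $C$ bits each. A message may depend on the sender's set, on earlier messages and on shared randomness. The output is a function of the messages and the randomness.

**Theorem 1.2** *Let $K\ge2$, $C\ge2$ and $\epsilon\in(0,1/2)$. Suppose that a protocol distinguishes, with probability at least $2/3$, block-angular instances with $\lambda^*\le1$ from those with $\lambda^*>1+\epsilon$. Then its worst-case number of rounds is*

*(i) $\Omega(\epsilon^{-1}K\log_K m)$, if $m\ge(c_0K/\epsilon)^8$ and $\log_2C\le m^{1/4}$, where $c_0$ is an absolute constant;*

*(ii) at least $(1-o(1))\,\epsilon^{-1}K\log_K m$, if $K\to\infty$ and $\epsilon^{-1}K\log_2C=m^{o(1)}$.*

Let $\mathcal T(K,m,\epsilon)$ be the least number of separable programs that suffices, for all $n$, $A$ and $Q$, to find an $\epsilon$-optimal point with probability at least $2/3$. The algorithm knows $A$ and learns about $Q$ only from the solutions returned to it.

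**Corollary 1.3** *For $K\ge2$, $\epsilon\in(0,1/2)$ and $m\ge(c_0K/\epsilon)^8$ we have $\mathcal T(K,m,\epsilon)=\Theta(\epsilon^{-1}K\log_Km)$. If $K\to\infty$, $\epsilon\to0$ and $K/\epsilon=m^{o(1)}$, then*

$$\mathcal T(K,m,\epsilon)=(1+o(1))\,\frac{K\ln m}{\epsilon\ln K}.$$

The exponential potential methods [GK94, PST95] solve linear subproblems, and their iteration counts grow as $\epsilon^{-2}$. Klein and Young [KY15] proved that this is necessary for Dantzig-Wolfe-type algorithms, in a range of the parameters. Their bound does not cover the subproblems of [BI04]. As Kolmogorov [K26] notes, it also does not address the number of blocks.

Sherman's area convexity [S17], developed further in [BSW19, JST19], replaces the factor $\sqrt{Kn}$ by $K$. Jambulapati and Tian [JT23] obtain $O(\epsilon^{-1}K\log m)$ iterations for additive error $\epsilon$ over the unit box. Chen, Graur and Sidford [CGS25] extend this to convex subsets of the box, up to logarithmic factors. For product sets they also give a sequential method with $\epsilon^{-1}Km^{o(1)}$ single-block subproblems; a later improvement is reported in [DK26, Section 1.4].

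Diakonikolas and Kornowski [DK26] prove that deterministic algorithms for packing linear programs need $\Omega(\epsilon^{-1}\log\epsilon^{-1})$ matrix-vector products. In their model the matrix is hidden, whereas in ours the set is hidden. Round lower bounds for exact linear programming in low dimension appear in [AKZ19].

The work closest to Theorem 1.2 concerns welfare maximization [DNO14, ANRW15, A17]. There, $O(\log m)$ rounds give a polylogarithmic approximation for any number of players, and Assadi [A17] shows that $\Omega(\log m/\log\log m)$ rounds are needed. We take from [ANRW15, A17] the idea of hiding one special subinstance among many decoys, and the multiparty round elimination used in the Appendix. The new ingredients are a background block, which produces the factor $\epsilon^{-1}$, and a nesting of the rows, which produces $\log_Km$. In the upper bound, the idea of scaling the quadratic terms by the row weights is due to [S17, JST19]. Apart from textbook facts, the proofs are self-contained.

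## 2 Outer loop: locating $\lambda^*$

Put

$$N=K+2,\qquad \eta=\theta/N,\qquad H=\ln(2m)/\eta .$$

Since $\theta\le e^{\theta-1}$, we have $N/2\le e^{3\theta-2}$, and so $\theta\ge\frac13\ln N$. The equation $\theta+2\ln\theta=\ln(N/2)$ gives $\theta/\ln K\to1$. Also $\theta>\ln2$, because $2(\ln 2)^2<3/2\le N/2$. Hence $4\theta^2=2Ne^{-\theta}\le N$, which gives

$$2\eta^2\le\frac1{2N}\qquad\text{and}\qquad H\ge2\ln(2m).\tag{2}$$

As in [GK94, BI04], we reduce relative error to absolute error. The next result is proved in Section 3.

**Theorem 2.1** *For $\Lambda,\delta>0$, the procedure ABSOLUTE$(\Lambda,\delta)$ solves at most $\lceil H\Lambda/\delta\rceil$ separable programs. It returns a point of $Q$ or reports that $Q(\Lambda)$ is empty. If $\Lambda\ge\lambda^*$, it returns $\hat x$ with $\lambda(\hat x)\le\lambda^*+\delta$.*

To preserve the leading constant, we stop the search at accuracy $\sqrt\epsilon$ and finish with one long call.

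> **SEARCH**
>
> 1. Let $x^0$ minimize $\sum_ia_i^Tx$ over $Q$. If $\lambda(x^0)=0$, return $x^0$. Otherwise set $\lambda^U\leftarrow\lambda(x^0)$ and $\lambda^L\leftarrow\lambda^U/m$.
> 2. While $\rho=\lambda^U/\lambda^L$ exceeds $e^{\sqrt\epsilon}$:
>    - set $\Lambda\leftarrow\rho^{1/3}\lambda^L$ and $\Lambda'\leftarrow\rho^{2/3}\lambda^L$;
>    - if ABSOLUTE$(\Lambda,\Lambda'-\Lambda)$ returns a point of value at most $\Lambda'$, set $\lambda^U\leftarrow\Lambda'$; otherwise set $\lambda^L\leftarrow\Lambda$.
> 3. Return ABSOLUTE$(\lambda^U,\epsilon\lambda^L)$.

**Proof of Theorem 1.1:** Initially $\lambda^L\le\lambda^*\le\lambda^U$, because $\lambda(x^0)\le\sum_ia_i^Tx^0\le m\lambda^*$. If $\Lambda\ge\lambda^*$, the call in Step 2 returns a point of value at most $\Lambda'$. Both updates therefore preserve $\lambda^L\le\lambda^*\le\lambda^U$, and the output is $\epsilon$-optimal.

A pass through Step 2 costs at most $1+H/(\rho^{1/3}-1)\le1+3H/\ln\rho$ programs. It starts with $\ln\rho>\sqrt\epsilon$ and multiplies $\ln\rho$ by $2/3$. The terms $3H/\ln\rho$ thus sum to at most $9H/\sqrt\epsilon$. If there are $J\ge1$ passes, then $J/2\le(3/2)^{J-1}\le(\ln m)/\sqrt\epsilon$, so $J\le H/\sqrt\epsilon$ by (2).

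Steps 1 and 3 cost at most $2+He^{\sqrt\epsilon}/\epsilon\le H/\epsilon+4H/\sqrt\epsilon$. The total is at most $(1+14\sqrt\epsilon)H/\epsilon$. ∎

## 3 Inner loop: the procedure ABSOLUTE

Dividing $Q$ and $\delta$ by $\Lambda$, we may assume that $\Lambda=1$. Introduce a slack $s_i\in[0,1]$ for each row and a common slack $\tau\in[0,1]$. With row $i$ associate the vector

$$v_i(x,s,\tau)=\big((x_j)_{j:\,a_{ij}=1},\ s_i,\ \tau\big),$$

which has at most $N$ coordinates. Let $\Delta_i=\{z\ge0:\langle\mathbf 1,z\rangle=1\}$ be the simplex in the same space. Define

$$\varphi(z)=2-\|z\|^2,$$

where the norm is Euclidean. On $\Delta_i$ we have $1\le\varphi\le2$.

### 3.1 The algorithm

Each row maintains an affine function $R_i$. The *weight* of the row is the minimum of $R_i/\varphi$ over $\Delta_i$.

> **ABSOLUTE$(1,\delta)$**
>
> Set $R_i\equiv1$ for every $i$, and $T=\lceil H/\delta\rceil$. For $t=1,\dots,T$:
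>
> 1. For each $i$, let $z_i$ minimize $R_i/\varphi$ over $\Delta_i$, and let $w_i$ be the minimum value.
> 2. Let $(x^t,s^t,\tau^t)$ minimize
> $$\sum_iw_i\Big[\eta\,\varphi(z_i)\langle\mathbf 1,v_i(x,s,\tau)\rangle+\tfrac12\|v_i(x,s,\tau)-z_i\|^2\Big]-\eta m\tau$$
> over $Q(1)\times[0,1]^m\times[0,1]$. Stop if $Q(1)$ is empty.
> 3. For each $i$, put $v_i=v_i(x^t,s^t,\tau^t)$ and $g_i=w_i\big(\eta\,\varphi(z_i)\mathbf 1+v_i-z_i\big)$, and update
> $$R_i(z)\leftarrow R_i(z)+\langle g_i,v_i-z\rangle .$$
>
> Return $\hat x=\frac1T\sum_tx^t$.

Step 2 consists of one separable program in $x$ and of one-dimensional problems in the $s_i$ and $\tau$. The other steps do not involve $Q$. The analysis rests on the following statement about a single row, proved in Section 3.2.

**Theorem 3.1** *If $w_i>0$, then Step 3 multiplies the weight of row $i$ by at least $\exp\big(\eta(\langle\mathbf 1,v_i\rangle-1)\big)$.*

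The initial weights are at least $1/2$. So all weights stay positive, and the objective in Step 2 is convex.

**Proof of Theorem 2.1:** Suppose that $\lambda^*\le1$, and let $x^*$ be optimal for (1). Since $A$ has no zero column, $x^*\in Q(1)$. Put $s_i^*=\lambda^*-a_i^Tx^*$ and $\tau^*=1-\lambda^*$. Then $v_i^*=v_i(x^*,s^*,\tau^*)$ lies in $\Delta_i$.

The first-order optimality condition for Step 2 gives, at iteration $t$,

$$\sum_i\langle g_i,v_i-v_i^*\rangle\le\eta m(\tau^t-\tau^*).$$

Let $S=\sum_t(\tau^t-\tau^*)$. Summing over $t$, we find that the final functions satisfy

$$\sum_iR_i(v_i^*)\le m+\eta mS\le me^{\eta S}.\tag{3}$$

Each term on the left is at least the final weight of its row, since $\varphi\ge1$. In particular, each term is positive.

At iteration $t$ we have $\langle\mathbf 1,v_i\rangle-1\ge a_i^Tx^t-\lambda^*+\tau^t-\tau^*$. By Theorem 3.1, the final weight of row $i$ is at least

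$$\tfrac12\exp\big(\eta T(a_i^T\hat x-\lambda^*)+\eta S\big).$$

Comparing with (3) yields $a_i^T\hat x-\lambda^*\le\ln(2m)/(\eta T)\le\delta$. ∎

### 3.2 Proof of Theorem 3.1

Drop the index $i$, write $\bar z$ for $z_i$ and $R^+$ for the updated function, and put $d=\langle\mathbf 1,v\rangle-1$. Fix $z\in\Delta$. We must show that $R^+(z)\ge we^{\eta d}\varphi(z)$.

The quadratic $R-w\varphi$ has Hessian $2wI$. Its minimum over $\Delta$ is $0$, attained at $\bar z$. Hence

$$R(z)\ge w\varphi(z)+w\|z-\bar z\|^2 .$$

We also have $\langle\mathbf 1,v-z\rangle=d$ and

$$2\langle v-\bar z,v-z\rangle=\|v-\bar z\|^2+\|v-z\|^2-\|z-\bar z\|^2 .$$

By the Cauchy-Schwarz inequality, $\|v-\bar z\|^2$ and $\|v-z\|^2$ are both at least $d^2/N$. Therefore

$$\frac{R^+(z)}w\ge\varphi(z)+\eta d\,\varphi(\bar z)+\tfrac12\|z-\bar z\|^2+\frac{d^2}N .\tag{4}$$

Next, $|\varphi(\bar z)-\varphi(z)|=|\langle z-\bar z,z+\bar z\rangle|\le2\|z-\bar z\|$, and so

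$$\eta d\,\varphi(\bar z)\ge\eta d\,\varphi(z)-2\eta^2d^2-\tfrac12\|z-\bar z\|^2 .$$

Substitute this in (4), and use (2) and $\varphi\le2$:

$$\frac{R^+(z)}w\ge(1+\eta d)\varphi(z)+\frac{d^2}{2N}\ge\Big(1+\eta d+\frac{d^2}{4N}\Big)\varphi(z).$$

Finally, the coordinates of $v$ are at most $1$, so $\eta d\le\theta$. Taylor's theorem and the definition of $\theta$ give

$$e^{\eta d}\le1+\eta d+\tfrac12\eta^2d^2e^\theta=1+\eta d+\frac{d^2}{4N}.\qquad∎$$

Thus a row of load $K$ gains a factor $K^{1-o(1)}$ in weight in a single iteration. This is where the factor $\log K$ is saved.

## 4 Hard block-angular instances

The vertices of each $Q_k$ will be indexed by the leaves of a tree. When the players all follow one secret path, their vertices can add up to the all-ones vector. No player can recognize that path alone, and each round of communication uncovers only one more level of it.

The levels are grouped into $P\approx K/\epsilon$ phases of $\ell\approx\log_Km$ levels each. A player $k\ge1$ who leaves the path anywhere in a phase loads the critical rows of that phase. Player 0 keeps those rows almost full. If all players must leave the path, they can at best spread about $K$ units of excess over $P$ phases.

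### 4.1 The construction

Fix integers $r\ge12$ and $P,\ell\ge1$, and put

$$D=P\ell,\qquad B=400K^2D^2C,\qquad L=\lceil6rD\ln B\rceil .$$

Write $[B]=\{1,\dots,B\}$.

**The tree.** For $1\le t\le D$, the nodes at level $t$ are the strings in $[B]^{t-1}$. The leaves are the strings $u\in[B]^D$, and the path to $u$ leaves its level-$t$ node through child $u_t$. Phase $p\in[P]$ consists of the levels $(p-1)\ell+1,\dots,p\ell$. Level $t$ has an alphabet $\Sigma_t$. Its size is $r^2KP$ if $t$ is the first level of a phase, and $r^2K$ otherwise.

**Cards.** A *pattern* at level $t$ consists of a symbol $h\in\Sigma_t$ and pairwise disjoint $r$-element subsets $S_1,\dots,S_{K-1}$ of $\Sigma_t\setminus\{h\}$. It involves at most $rK$ symbols.

A *fair deal* draws a uniformly random pattern and gives each player a *card*:

- Player 0 receives the pattern.
- Player $k\ge1$ receives the set $V_k=S_k\cup\{h\}$ and an independently drawn, uniformly random map $e_k:[B]\to V_k$.

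A deal *rigged for child $c$* is the same, except that $e_k(c)=h$ for all $k\ge1$.

Given $V_k$, the symbol $h$ is uniform in $V_k$. So the card of any one player has the same distribution in a fair deal and in every rigged deal. We call it that player's *card distribution* at level $t$.

**The random input.** Choose a bit $b$ and a leaf $c=(c_1,\dots,c_D)$ independently and uniformly. The nodes on the path to $c$ are *special*. Independently for every node and every *copy* $j\in[L]$, hand out cards as follows.

- At a node that is not special, the players draw independently from their card distributions.
- At the special node of level $t<D$, they share one deal rigged for $c_t$.
- At the special node of level $D$, they share one deal, which is rigged for $c_D$ if $b=0$ and fair if $b=1$.

A player's *hand* is the collection of all its cards, indexed by node and copy. The observation about card distributions gives:

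**Lemma 4.1** *Given $b$ and $c$, the cards of any one player are independent and follow that player's card distributions. In particular, the hand of one player is independent of $(b,c)$.*

**The polytopes.** The rows are the triples $(j,p,\alpha)$, where $j\in[L]$, $p\in[P]$, and $\alpha$ assigns a symbol $\alpha_t\in\Sigma_t$ to every level $t$ of phase $p$. Their number is

$$m_0=P^2L\,(r^2K)^\ell .\tag{5}$$

Fix a player $k$, a leaf $u$ and a copy $j$. At each level $t$, the player's card at the node on the path to $u$ determines a *guide symbol* and a *side set*:

- For $k=0$, they are $h$ and $S_1\cup\dots\cup S_{K-1}$.
- For $k\ge1$, they are $e_k(u_t)$ and $V_k\setminus\{e_k(u_t)\}$.

Compare $\alpha$ with the guide symbols of phase $p$, level by level. We say that $(k,u)$ *marks* the row $(j,p,\alpha)$ if they differ somewhere and, at the first level $t$ where they differ, $\alpha_t$ lies in the side set.

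For $k\ge1$, let $x_k^u$ be the indicator vector of the rows marked by $(k,u)$. Let $x_0^u$ be the indicator vector of the rows *not* marked by $(0,u)$. Finally, set

$$Q_k=\operatorname{conv}\{x_k^u:u\in[B]^D\}.$$

This polytope depends only on the hand of player $k$.

**Lemma 4.2** *If $b=0$, then $\lambda^*\le1$. Given $b=1$, with probability at least $19/20$,*

$$\lambda^*\ge1+\frac{(K-1)(1-6/r)}P .$$

**Theorem 4.3** *If the players are given their hands and exchange $C$-bit messages for fewer than $D$ rounds, then their output equals $b$ with probability at most $11/20$.*

We prove Lemma 4.2 next. The proof of Theorem 4.3 is in the Appendix.

### 4.2 Proof of Lemma 4.2

Let $b=0$, and let every player use the leaf $c$. In each copy and at each level, all players have the same guide symbol. The side set of player 0 is the disjoint union of the other side sets. So a row marked by player 0 is marked by exactly one other player, and any other row is marked by nobody. Hence $\sum_kx_k^c=\mathbf 1$.

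Now condition on $b=1$ and on $c$. Let $h^*_{j,t}$ be the symbol $h$ of the deal at the special node of level $t$ in copy $j$. The *critical row* of copy $j$ and phase $p$ is $(j,p,\alpha)$ with $\alpha_t=h^*_{j,t}$ for all $t$ in the phase. There are $LP$ critical rows.

Fix a leaf $u$. Let $t_0$ be the first level with $u_{t_0}\ne c_{t_0}$, or $t_0=D$ if $u=c$. The nodes on the path to $u$ are special up to level $t_0$, and not afterwards. We use the following Chernoff bound: a sum of independent indicators with mean at most $\mu$ is at least $2\mu$ with probability at most $e^{-\mu/3}$.

*Players $k\ge1$.* At a level $t<t_0$, the deal is rigged for $u_t$, so the guide symbol is $h^*_{j,t}$. At level $t_0$, the deal is fair or is rigged for a different child. The guide symbol there is uniform in $V_k$ given the pattern, and equals $h^*_{j,t_0}$ with probability $1/(r+1)$. When it does not, $h^*_{j,t_0}$ lies in the side set, and $(k,u)$ marks the critical row of copy $j$ in the phase containing $t_0$.

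The copies are independent. So, except with probability $e^{-L/(3r)}$,

$$x_k^u\text{ equals }1\text{ on at least }L-2L/r\text{ critical rows.}\tag{6}$$

*Player 0.* The guide symbol is $h^*_{j,t}$ at all levels $t\le t_0$. Thus no critical row is marked in a phase that ends by level $t_0$.

For any other phase $p$, let $t(p)$ be its first level beyond $t_0$. If $(0,u)$ marks the critical row of copy $j$ and phase $p$, then $h^*_{j,t(p)}$ is either the guide symbol at level $t(p)$ or a member of the side set. Call this last event $E_{j,p}$.

The guide symbol and the side set comprise at most $rK$ symbols, and come from a node that is not special. They are therefore independent of the uniform symbol $h^*_{j,t(p)}$. So $\Pr(E_{j,p})\le1/(rP)$ if $t(p)$ is the first level of its phase. This covers all but at most one $p$, and for that one $\Pr(E_{j,p})\le1/r$.

The events $E_{j,p}$ involve different copies or different levels, so they are independent. Their probabilities sum to at most $2L/r$. Hence, except with probability $e^{-2L/(3r)}$,

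$$x_0^u\text{ equals }1\text{ on at least }LP-4L/r\text{ critical rows.}\tag{7}$$

By the union bound, (6) and (7) hold for all players and all leaves, except with probability

$$KB^De^{-L/(3r)}\le KB^{-D}\le1/20 .$$

In that case, by convexity, every $x\in Q$ puts a total load of at least

$$LP-4L/r+(K-1)(L-2L/r)\ge LP+L(K-1)(1-6/r)$$

on the $LP$ critical rows. Dividing by $LP$ completes the proof. ∎

### 4.3 Proof of Theorem 1.2

Given $r\ge12$, let $P$ be the largest integer strictly below $(K-1)(1-6/r)/\epsilon$. Since $\epsilon<1/2$, we have $P\ge1$. Suppose that $\ell\ge1$ is such that $m_0\le m$, and pad the instance with rows on which every vertex is zero.

By Lemma 4.2, the given protocol determines $b$ with probability at least $2/3-1/20>11/20$. By Theorem 4.3, it uses at least $D=P\ell$ rounds.

It remains to choose $r$ and $\ell$. In both cases below, $P\le K/\epsilon\le m$ and $\ell\le\ln m$, so $\ln B=O(\ln m\cdot\log_2C)$. By (5), there is an absolute constant $c_1\ge1$ such that

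$$m_0\le\Gamma\,(r^2K)^\ell,\qquad\text{where }\ \Gamma=c_1\,r\,(K/\epsilon)^3(\ln m)^2\log_2C .$$

(i) Take $r=12$ and $\ell=\lfloor\ln m/(4\ln(144K))\rfloor$. Then $m_0\le12c_1m^{7/8}(\ln m)^2$. If $c_0$ is large enough, this is at most $m$, and $\ell\ge1$. Moreover $P\ge(K-1)/(4\epsilon)$ and $\ell\ge\ln m/(8\ln(144K))$. So $D=\Omega(\epsilon^{-1}K\log_Km)$.

(ii) Take $r=\max\{12,\lceil\ln K\rceil\}$ and $\ell=\lfloor\ln(m/\Gamma)/\ln(r^2K)\rfloor$, so that $m_0\le m$. The hypotheses give $\Gamma=m^{o(1)}$, $\ln(r^2K)=(1+o(1))\ln K$ and $\log_Km\to\infty$. Hence $\ell=(1-o(1))\log_Km$. Also $P=(1-o(1))K/\epsilon$. ∎

## 5 Decomposition methods and concurrent flows

The solution of a subproblem is a vector of real numbers, whereas Theorem 1.2 concerns finite messages. The following lemma connects the two without any assumption on precision.

A *block subproblem* specifies a block $k$ and a lower semicontinuous function $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$. Its answer is the lexicographically least minimizer of $f$ over $Q_k$. The value $+\infty$ allows arbitrary closed side constraints, such as changing bounds on the variables.

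**Lemma 5.1** *On block-angular instances, an algorithm that poses at most $W$ block subproblems per round can be simulated, round for round, by a protocol with $C=Wm(m+1)$.*

**Proof:** Every player runs the algorithm with the shared randomness, so by induction all of them know the current subproblems. Let $y$ be the answer to $(k,f)$. By Carathéodory's theorem, $y$ lies in the convex hull of $m+1$ vertices of $Q_k$. Player $k$ broadcasts these 0-1 vectors. Their hull contains $y$ and is contained in $Q_k$, so $y$ is also the lexicographically least minimizer of $f$ over the hull. Every player can therefore recover $y$ exactly. ∎

**Proof of Corollary 1.3:** The upper bounds follow from Theorem 1.1. On a block-angular instance, a separable program amounts to $K$ block subproblems, so Lemma 5.1 applies with $C=Km(m+1)$. This value meets the conditions of Theorem 1.2 when $c_0$ is large enough. Given an $\epsilon$-optimal $\hat x$, testing whether $\lambda(\hat x)\le1+\epsilon$ distinguishes $\lambda^*\le1$ from $\lambda^*>1+\epsilon$. ∎

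The same argument applies whenever $\log W=m^{o(1)}$. So, in the asymptotic regime of Corollary 1.3, solving that many arbitrary block subproblems per round saves only a $1+o(1)$ factor over solving one separable quadratic program per round.

A sequential method is the case $W=1$. Hence, in the range of Theorem 1.2(i), the $\epsilon^{-1}Km^{o(1)}$ single-block calls of [CGS25] are optimal for general blocks up to the factor $m^{o(1)}$. Working on all $K$ blocks at once can reduce the number of rounds by no more than that factor.

For maximum concurrent flow with $K\ge2$ commodities and $M\ge2$ edges, we have $m=M$ and $n=KM$. Theorem 1.1 gives $O(\epsilon^{-1}K\log M/\log K)$ rounds, each consisting of $K$ independent quadratic min-cost flow problems. The corresponding count in [BI04] is $O(\epsilon^{-1}K\sqrt{M\log M})$.

Our hard blocks are general 0-1 polytopes, so Theorem 1.2 gives no lower bound for an explicitly given network. It shows that, for large $M$, a substantially smaller number of rounds would require using more about flows than the convexity and independence of the commodities. We also make no claim that Theorem 1.1 is optimal when $m$ or $n$ is small.

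## A Appendix

### A.1 Proof of Theorem 4.3

For $1\le t\le D$, let $G_t$ be the game in which the players receive only their cards in the subtree rooted at the special node of level $t$, and must output $b$. Nodes are named relative to that root. Thus $G_1$ is the original game.

**Lemma A.1** *Let $t<D$ and $q\ge1$. If a $q$-round protocol wins $G_t$ with probability $\pi$, then some $(q-1)$-round protocol wins $G_{t+1}$ with probability at least $\pi-K\sqrt{C/B}$.*

**Proof:** By fixing the randomness, we may assume that the given protocol is deterministic and wins with probability at least $\pi$. Write the hand of player $k$ as $(Z_k,Y_{k,1},\dots,Y_{k,B})$. Here $Z_k$ holds the cards at the root, and $Y_{k,i}$ those in the subtree of child $i$. Let $\gamma=c_t$ be the special child, and put $Y_k=Y_{k,\gamma}$, $Z=(Z_k)_k$ and $Y=(Y_k)_k$. Call the $Y_{k,i}$ with $i\ne\gamma$ the *decoys* of player $k$.

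The construction and Lemma 4.1 give three facts.

(a) The pair $(b,Y)$ is distributed as in $G_{t+1}$, and is independent of $(\gamma,Z)$.

(b) Given $\Omega=(b,Y,\gamma,Z)$, all decoys of all players are independent, and their distributions do not depend on $\Omega$.

(c) For each $k$, the variables $\gamma,Z_k,Y_{k,1},\dots,Y_{k,B}$ are mutually independent.

Let $X_k$ be the first message of player $k$, and let $X=(X_k)_k$. By (c), the chain rule, and superadditivity of mutual information for independent variables,

$$I(X_k;\gamma,Y_k\mid Z_k)=\frac1B\sum_{i=1}^BI(X_k;Y_{k,i}\mid Z_k)\le\frac1B\,I(X_k;Y_{k,1},\dots,Y_{k,B}\mid Z_k)\le\frac{C\ln2}B ,$$

where information is measured in nats. Compare the distribution of $X_k$ given $(Z_k,\gamma,Y_k)$ with its distribution given $Z_k$ alone. By the inequalities of Pinsker and Jensen, their expected total variation distance is at most $\sqrt{C/B}$.

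By (b), the messages are independent given $\Omega$, and $X_k$ then has the first of these two distributions. Suppose that we draw each $X_k$ independently from the second one instead. This changes the joint distribution of $(\Omega,X)$ by at most $K\sqrt{C/B}$ in total variation. By (a), it also makes $(\gamma,Z,X)$ independent of $(b,Y)$.

The protocol for $G_{t+1}$, on input $Y$, is as follows.

1. Draw $(\gamma,Z,X)$ from the modified distribution, using shared randomness.
2. Player $k$ places $Y_k$ at child $\gamma$. Using a separate part of the randomness, it draws its decoys from their true distribution conditioned on $(\gamma,Z_k,Y_k,X_k)$. If that condition has probability zero, the player behaves arbitrarily.
3. Run rounds $2,\dots,q$ of the given protocol, with $X$ as the first-round messages.

In the true distribution, given $\Omega$, each $X_k$ is a function of the decoys of player $k$ alone. Conditioning on $X$ therefore leaves the decoys of different players independent, with exactly the distributions used in Step 2. So the true and the simulated experiments generate the decoys from $(\Omega,X)$ by the same rule, and this does not increase their total variation distance. The winning probability drops by at most $K\sqrt{C/B}$. ∎

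Now take a protocol for $G_1$ with fewer than $D$ rounds, pad it to exactly $D-1$ rounds, and let $\pi$ be its winning probability. Apply Lemma A.1 for $t=1,\dots,D-1$. Since $K\sqrt{C/B}=1/(20D)$, we obtain a protocol with no rounds that wins $G_D$ with probability at least $\pi-1/20$. Its output depends only on the randomness, so it wins with probability at most $1/2$. Hence $\pi\le11/20$. ∎
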